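# Sharp Minimax Regret against Smooth Logarithmic Losses over Arbitrary High-Dimensional Sets via Gaussian Replacement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case minimax regret of smooth logarithmic losses, with the exact leading constant, over every parameter set in every dimension. For $n$ rounds of any $L$-upper smooth memoryless model, the minimax regret is at most $1+o(1)$ times that of the Gaussian location model. The $o(1)$ term depends on $n$ alone. The statement extends to arbitrary penalties, and neither the losses nor the penalty need be convex. For convex sets, it gives a dimension-free counterpart of Rissanen's formula in terms of intrinsic volumes. We also show that a single prior attains this value within a factor of three, whereas Bayesian predictors cannot guarantee any factor below $\sqrt{\pi/2}$.

## 1 Introduction

Consider the prediction of $x=(x_1,\dots,x_n)$ under logarithmic loss. A *memoryless model* assigns to each round $i$ positive sub-probability densities $p_{i,\theta}$, $\theta\in\mathbb R^d$. Its loss is $f_x(\theta)=-\sum_i\ln p_{i,\theta}(x_i)$. For a penalty $\gamma:\mathbb R^d\to(-\infty,\infty]$ with $\gamma\not\equiv\infty$, the luckiness minimax regret equals the Shtarkov complexity (Shtarkov, 1987; Grünwald, 2007),
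$$S_n(\gamma)=\ln\int\sup_\theta e^{-f_x(\theta)-\gamma(\theta)}\,\nu(dx).$$
If $\gamma$ is $0$ on a set $\mathcal H$ and $\infty$ elsewhere, this is the ordinary minimax regret $S_n(\mathcal H)$.

Rissanen (1996) evaluated this quantity for regular models when $d$ is fixed and $n\to\infty$. To handle large $d$, Miyaguchi and Yamanishi (2019) assumed only that the model is *$L$-upper smooth*, meaning that every function $\theta\mapsto\ln p_{i,\theta}(x_i)+\frac L2|\theta|^2$ is convex. They bounded $S_n(\gamma)$ by the *envelope complexity* of quadratic losses. From this they obtained the worst-case minimax regret over high-dimensional $\ell_1$-balls within a factor of two.

Their lower bound comes from the Gaussian location model $N(\theta,I/L)$. By sufficiency, its Shtarkov complexity is $G_{Ln}(\gamma)$, where
$$G_t(\gamma)=\ln\int\Big(\frac t{2\pi}\Big)^{d/2}\sup_\theta e^{-\frac t2|y-\theta|^2-\gamma(\theta)}\,dy .$$
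This leaves two questions. **(Q1)** *Can any smooth model be harder than the Gaussian one?* For $n=1$ the answer is yes, and when $d\gg n$ local asymptotic normality says nothing. **(Q2)** *How much does the envelope complexity lose by using Bayesian predictors?*

Our contribution is as follows.

- We prove that $S_n((1+\varepsilon)\gamma)\le(1+\varepsilon)G_{Ln}(\gamma)$ once $n\ge n_0(\varepsilon)$, for all dimensions, penalties and $L$-upper smooth memoryless models (Theorem 7).
- We show that the worst-case price of Bayesian prediction is a factor between $\sqrt{\pi/2}$ and $3$ (Proposition 9). Hence the envelope complexity has the right order, but it cannot yield Theorem 7.

Section 2 represents regret by couplings and develops the tools. Section 3 proves the main theorem. Section 4 treats Bayesian predictors and earlier work, and Section 5 concludes.

## 2 The Gain of a Coupling

### 2.1 Coupling Representation of Minimax Regret

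Throughout, $\theta$ is a random vector with a finitely supported law $\mu$. We use two kinds of experiments, and their products.

- An *$h$-smooth experiment* is an $h$-upper smooth family $p_\theta$ on a finite alphabet. It has a score $\xi=\xi(\theta,x)$ such that $\ln p_u(x)\ge\ln p_\theta(x)+\langle\xi,u-\theta\rangle-\frac h2|u-\theta|^2$ for all $u$.
- The *Gaussian experiment of precision $t$* is $p_\theta=N(t\theta,tI)$.

An *outcome* $X$ is any random element of the sample space coupled with $\theta$. It need not follow $p_\theta$. Gaussian outcomes are required to have finite second moment and finite conditional entropy. The *gain* of $X$ given side information $O$ is
$$J(X|O)=\mathbb E\ln\frac{p_\theta(X)}{q(X|O)},$$
where $q$ is the actual conditional density of $X$. We write $\mathrm{KL}(Z|O\,\|\,P)$ for $\mathbb E\,\mathrm{KL}(\mathrm{law}(Z|O)\,\|\,P)$, where $P$ may depend on $O$.

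The gain has three elementary properties. First,
$$J(X,X'|O)=J(X|O)+J(X'|X,O),\qquad J(X|O)-J(X|O,O')=I(X;O'|O).\tag{1}$$
Second, let $Z,Z'$ be Gaussian outcomes of precisions $t,t'$. Factoring the Gaussian density gives
$$J(Z,Z'|O)=J(Z+Z'|O)-\mathrm{KL}\big(\Gamma\,|\,Z+Z',O\,\|\,N(0,I)\big),\qquad\Gamma=\frac{tZ'-t'Z}{\sqrt{tt'(t+t')}}.\tag{2}$$
Third, let the experiment be $h$-smooth and let $U$ be a square-integrable function of $O$. Jensen's inequality gives $\mathbb E\ln[p_U(X)/q(X|O)]\le0$, so
$$J(X|O)\le\tfrac h2\,\mathbb E|U-\theta|^2-\mathbb E\langle\xi,U-\theta\rangle.\tag{3}$$

Let $\Psi_t=\Psi_t(\mu)$ be the supremum of $J(Z)$ over Gaussian outcomes of precision $t$.

**Lemma 1 (Duality and concavity).** *For every $\gamma$, we have $0\le\Psi_t\le G_t(\gamma)+\mathbb E\gamma(\theta)$. Moreover, $\Psi_t$ is concave in $\sqrt t$. Hence it is nondecreasing and concave in $t$, and $\Psi_{ct}\le\sqrt c\,\Psi_t$ for $c\ge1$.*

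*Proof.* Drawing $Z$ from $p_\theta$ gives $J(Z)=I(\theta;Z)\ge0$. The upper bound is Jensen's inequality.

Put $u=\sqrt t$ and rescale the outcome so that $p_\theta=N(u\theta,I)$. Suppose that sets $C_\theta$, $\theta\in\operatorname{supp}\mu$, have positive measure and null overlaps. Drawing $Z$ from $p_\theta$ conditioned on $C_\theta$ gives
$$\Psi_t\ge H(\theta)+\mathbb E\ln p_\theta(C_\theta).\tag{4}$$

Now minimize $G_t(\gamma)+\mathbb E\gamma(\theta)$ over penalties that are finite exactly on $\operatorname{supp}\mu$. The objective is invariant under adding constants and is at least $\mathbb E\gamma-\min\gamma$, so a minimizer exists. Let $C_\theta$ be the polyhedron on which $e^{-\gamma(\theta)}p_\theta$ is maximal. Stationarity reads $\mu(\theta)=e^{-\gamma(\theta)-G_t(\gamma)}p_\theta(C_\theta)$. The right side of (4) is then $G_t(\gamma)+\mathbb E\gamma$, so (4) is an equality.

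These cells are monotone: $\langle z-z',\theta-\theta'\rangle\ge0$ for $z\in C_\theta$ and $z'\in C_{\theta'}$. Take the optimal cells for two values of $u$ and form a convex Minkowski combination, cell by cell. The new cells are monotone, so they overlap only within hyperplanes. Log-concavity of the Gaussian measure and (4) give concavity in $u$. The remaining claims hold for every nonnegative concave function of $u>0$. ∎

We also write $\Psi_t(\theta|O)=\sup_ZJ(Z|O)=\mathbb E\,\Psi_t(\mathrm{law}(\theta|O))$. To see the second equality, fix finitely many truncated Gaussians as the conditional laws of $Z$. The gain is then continuous in the weights and locations of the atoms of $\theta$. So countably many such choices suffice, and a nearly optimal one can be selected measurably in $O$. The same argument covers a parameter $\theta+a(\theta,O)$.

### 2.2 Useful Lemmas for Evaluating the Gain

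Let $Y_s$ be $s\theta$ plus an independent Brownian motion. Put $m_s=\mathbb E[\theta|Y_s]$ and $e(s)=\mathbb E|\theta-m_s|^2$. Guo, Shamai and Verdú (2005) showed that $I(\theta;Y_t)=\frac12\int_0^te(s)\,ds$.

Let $\Sigma\ge t$ be an independent time with $P(\Sigma>s)=\sqrt{t/s}$. We call $W_t=(\Sigma,(Y_s)_{s\le\Sigma})$ the *probe*. Given $\theta$, it is always taken independent of all outcomes and side information. Its information is
$$A_t:=I(\theta;W_t)=\frac12\int_0^\infty\min\{1,\sqrt{t/s}\}\,e(s)\,ds,\qquad tA_t'=\frac14\int_t^\infty\sqrt{t/s}\;e(s)\,ds.$$
Thus $A_t$ is nondecreasing and concave, and $tA'_t\le A_t/2$.

**Lemma 2 (Probe).**

*(a) There is a function $\hat\theta$ of $W_t$ with $\mathbb E[\hat\theta|\theta]=\theta$ and $\mathbb E|\hat\theta-\theta|^2=2A_t'$.*

*(b) $\Psi_t\ge A_t-tA_t'$ and $\Psi_{4t}\ge A_t$.*

*Proof.* (a) Take $\hat\theta=m_t+\int_t^\Sigma\sqrt{s/t}\,dm_s$. Averaging over $\Sigma$ gives $m_\infty=\theta$. By Itô's isometry and integration by parts,
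$$\mathbb E|\hat\theta-\theta|^2=\int_t^\infty(\sqrt{s/t}-1)\,(-de(s))=2A_t'.$$

(b) Let $N$ be a standard Gaussian vector independent of $\theta$. Define
$$\psi(u)=\sup_{\theta'\sim\mu}\mathbb E\big[\langle N,\theta'\rangle-\tfrac u2|\theta-\theta'|^2\big]=\sup_{\theta'\sim\mu}\mathbb E\langle u\theta+N,\theta'-\theta\rangle\ \ge0,$$
where the suprema are over all couplings. By the second expression, we may draw $\theta'$ given $u\theta+N$ alone. Then $\mathbb E|\theta-\theta'|^2\ge e(u^2)$. The first expression now gives $\psi(u')\ge\psi(u)+\frac12(u-u')e(u^2)$ for $u'<u$. Hence $\psi(u)\ge\frac12\int_u^\infty e(w^2)\,dw$.

Couple $Z=t\theta+\sqrt tN$ with $\theta'$ in place of $\theta$. This gives
$$\Psi_t\ge I(\theta;Y_t)+\sqrt t\,\psi(\sqrt t)\ge A_t-tA_t'.$$
Finally, comparing the weights on $e(s)$ shows that $A_{4t}-4tA'_{4t}\ge A_t$. ∎

The next lemma shows that if little more can be gained after seeing $O$, then the probe has little left to reveal.

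**Lemma 3 (Residual information).** *If $0<r\le K$ and $y\le\Psi_r(\theta|O)$, then*
$$I(\theta;W_K|O)-y\le2\sqrt{K/r}\,\big(\Psi_{4r}(\theta|O)-y\big).$$

*Proof.* All $\Psi$'s here are conditional on $O$. Lemma 2(b), applied to the conditional laws, gives $I(\theta;W_K|O)\le\Psi_{4K}$. Put $c=2\sqrt{K/r}-1\ge1$. Concavity in $\sqrt t$ gives $\Psi_{4K}-y\le(\Psi_r-y)+c(\Psi_{4r}-\Psi_r)\le c(\Psi_{4r}-y)$. ∎

The last lemma replaces an outcome by a Gaussian one while preserving a chosen correlation of the score.

**Lemma 4 (Gaussian replacement).** *Let $\kappa\ge1$ and $\lambda\ge0$. Suppose that an $h$-smooth experiment satisfies $J(X)\le(1+\lambda)\Psi_{\kappa h}(\mu)$ for all $\mu$ and all outcomes. Fix $(\theta,X,O)$, a square-integrable $a=a(\theta,O)$ and $\epsilon>0$. Then there is a Gaussian outcome $Y$ of precision $\kappa h$, drawn given $(\theta,O)$, such that*
$$J(X|O)\le J(Y|O)+\lambda\Psi_{\kappa h}+\epsilon,\qquad\big|\mathbb E\langle\xi,a\rangle-(1+\lambda)\mathbb E\langle Y-\kappa h\theta,a\rangle\big|\le\epsilon.$$

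*Proof.* For $\rho\in\mathbb R$, apply the hypothesis conditionally on $O$ to the parameter $\theta+\rho a$. This gives
$$J(X|O)+\rho\mathbb E\langle\xi,a\rangle-\tfrac{h\rho^2}2\mathbb E|a|^2\le(1+\lambda)\sup_Y\Big\{J(Y|O)+\rho\mathbb E\langle Y-\kappa h\theta,a\rangle-\tfrac{\kappa h\rho^2}2\mathbb E|a|^2\Big\}.$$
Since $(1+\lambda)\kappa\ge1$, the inequality remains true with both quadratic terms deleted.

Consider the set of points $(1+\lambda)(\mathbb E\langle Y-\kappa h\theta,a\rangle,\,y)$ with $y\le J(Y|O)$. It is convex because entropy is concave, and its second coordinate is bounded above. So any point outside its closure is strictly separated from it by a nonvertical line. The inequality above rules this out for the point $(\mathbb E\langle\xi,a\rangle,J(X|O))$. It remains to use $J(Y|O)\le J(Y)\le\Psi_{\kappa h}$. ∎

We also use three standard facts.

**(T)** A law $P$ can be coupled with $N(0,\sigma^2I)$ at mean squared distance at most $2\sigma^2\mathrm{KL}(P\|N(0,\sigma^2I))$ (Talagrand, 1996). In particular, the squared norm of its mean obeys the same bound. The coupling can be chosen measurably in $P$ (Villani, 2009, Corollary 5.22).

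**(F)** Suppose that $\mathrm{KL}(Z\|N(0,TI))<\infty$, and let $B$ be a Brownian bridge from $0$ to $Z$ on $[0,T]$. Then $b_t=\mathbb E[Z-B_t|B_t]/(T-t)$ is a continuous martingale, and $\mathrm{KL}(B_t\|N(0,tI))=\frac12\int_0^t\mathbb E|b_s|^2ds$ (Föllmer, 1985; Lehec, 2013). This divergence is therefore convex in $t$.

**(W)** Write $\langle k\rangle_{\mathcal I}$ for the average of $k$ over an interval $\mathcal I=[a,a+\eta]$. If $k$ is $C^1$ with $0\le k'\le M$ on $[a,a+\eta+s]$, then
$$|\langle k+sk'\rangle_{\mathcal I}-\langle k\rangle_{\mathcal I+s}|\le s^2M/(2\eta).$$
This is Taylor's formula for $s\mapsto\langle k\rangle_{\mathcal I+s}$.

## 3 The Gaussian Bound for High-Dimensional Prediction

Rescale $\theta$ so that each of the $n$ rounds is $(1/n)$-smooth. Call $\kappa\ge1$ *admissible* if there are numbers $\lambda_n\to0$ such that
$$J(X_1,\dots,X_n)\le(1+\lambda_n)\Psi_\kappa(\mu)$$
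for all dimensions, experiments, laws $\mu$ and outcomes. We show that $4$ is admissible, and then that every admissible $\kappa>1$ can be lowered.

### 3.1 A First Bound

**Lemma 5.** *We have $J(X_1,\dots,X_n)\le(1+3n^{-1/3})A_1$. In particular, $4$ is admissible.*

*Proof.* Let $h=1/n$ and $a_i(t)=I(\theta;W_t|X_{\le i})$. Use the estimator of Lemma 2(a) for the law of $\theta$ given $X_{<i}$. It is unbiased, so the score term in (3) vanishes. By (1) and (3),
$$J(X_i|X_{<i})=I(X_i;W_t|X_{<i})+J(X_i|X_{<i},W_t)\le a_{i-1}(t)-a_i(t)+ha_{i-1}'(t).$$
Let $\eta=n^{-1/3}$ and $\mathcal I_i=1-ih+[\eta,2\eta]$. By concavity, $a_{i-1}'\le A_1/\eta$ on $[\eta,\infty)$. Averaging over $\mathcal I_i$ and applying (W),
$$J(X_i|X_{<i})\le\langle a_{i-1}\rangle_{\mathcal I_{i-1}}-\langle a_i\rangle_{\mathcal I_i}+h^2A_1/(2\eta^2).$$
The sum over $i$ is at most $A_{1+2\eta}+\eta A_1/2\le(1+3\eta)A_1$. Finally, $A_1\le\Psi_4$ by Lemma 2(b). ∎

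### 3.2 Self-Improvement

**Proposition 6.** *The constant $1$ is admissible.*

The idea is as follows. Suppose that a smooth model performs like a Gaussian experiment of precision $\kappa>1$. We replace its rounds, block by block, with Gaussian outcomes that have matching scores. Given the probe, producing that score costs a smooth block $\kappa$ times as much relative entropy as it costs the Gaussian block. So a fraction $p<1$ of the smooth blocks already costs as much as all the Gaussian blocks together. This is impossible, because the two total costs nearly agree.

*Proof.* By Lemmas 1 and 5, there is a least admissible $\kappa$, and $\kappa\le4$. Suppose that $\kappa>1$, and put $p=\kappa^{-1/2}<1$. Below, $C$ denotes constants depending only on $\kappa$.

We fix three parameters, whose values are chosen at the end:

- a number $K\ge10\kappa$;
- a number $\beta\le1/100$ with $1/\beta$ an integer;
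- a positive number $\delta\le\min\{\beta,(\kappa-1)/3\}$.

Put $h=\beta^5$.

Since $\kappa-\delta$ is not admissible, there are $\lambda_*>0$ and a sequence of examples with $n\to\infty$ whose total gain $J$ satisfies
$$(1+\lambda_*)\Psi_{\kappa-\delta}<J\le(1+o(1))\Psi_\kappa.\tag{5}$$
All $o(\cdot)$ terms refer to this sequence with the parameters fixed, and $n$ is always taken large enough. By adding trivial rounds, rescaling and decreasing $\lambda_*$, we may assume that $nh$ is an integer.

From now on, $X_1,\dots,X_{1/h}$ denote blocks of $nh$ rounds. Each block is $h$-smooth. By admissibility and rescaling, it satisfies the hypothesis of Lemma 4 with $\lambda=o(1)$.

**Step 1: The unit of error.** Let $W=W_K$, let $\hat\theta$ be the estimator of Lemma 2(a), and put
$$v=\mathbb E|\hat\theta-\theta|^2,\qquad D=A_K-J.$$
Since $A_1\le\Psi_4\le2\Psi_\kappa$, Lemma 5 gives $J\le A_1+o(\Psi_\kappa)$. Hence $A_K-A_1\le D+o(\Psi_\kappa)$.

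Let $s_j=1+j(\kappa-1)/3$. By (5), Lemma 2(b) and concavity of $A$,
$$\Psi_{s_2}-\Psi_{s_1}\le J-A_{s_1}+s_1A'_{s_1}\le\frac{s_1(A_{s_1}-A_1)}{s_1-1}+o(\Psi_\kappa)\le CD+o(\Psi_\kappa).$$
So the slope of $\Psi$ on $[\kappa-\delta,\infty)$ is at most $CD+o(\Psi_\kappa)$. On the other hand, (5) shows that $(\Psi_\kappa-\Psi_{\kappa-\delta})/\Psi_\kappa$ is bounded away from zero. Therefore $D>0$ and $o(\Psi_\kappa)=o(D)$. We obtain
$$\Psi_t-J\le C(t-\kappa+\delta)D\quad(t\ge\kappa),\qquad v=2A_K'\le5D/K.\tag{6}$$

By unbiasedness, every Gaussian outcome $Z$ of precision $t$ satisfies
$$\mathrm{KL}\big(Z|O,W\,\|\,N(t\hat\theta,tI)\big)=tv/2-J(Z|O,W).\tag{7}$$
Likewise, (3) shows that any collection of blocks has gain at most $v/2$ whenever the conditioning includes $W$.

**Step 2: Hybrids.** Let $m=(1-\beta)/h$ and $T_g=\kappa(1-gh)$. For $g=m,\dots,0$ we construct a Gaussian outcome $Z_g$ of precision $T_g$, and write $J_g=J(X_{\le g},Z_g)$.

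To obtain $Z_m$, replace the blocks after $X_m$ one at a time, using Lemma 4 conditionally on all other current outcomes. Then add up the replacements.

To pass from $g$ to $g-1$, apply Lemma 4 to $X_g$ with $O=(X_{<g},Z_g)$, and set $Z_{g-1}=Z_g+Y$. The function $a$ is specified in Step 5, and we always take $\epsilon=o(D)$.

By (1) and (2), each replacement lowers the total gain by at most $o(D)$. The same procedure converts any remaining blocks. Thus, for every Gaussian outcome $Z$ of precision $t$,
$$J_g\ge J-o(D),\qquad J(X_{\le g},Z)\le\Psi_{t+\kappa gh}+o(D).\tag{8}$$

**Step 3: A potential.** Let $R$ be an independent random set that contains each block index independently with probability $p$. Let $X^{[g]}$ consist of $R\cap\{1,\dots,g\}$ and the blocks it indexes. The gain of $X^{[g]}$ means the gain of those blocks, averaged over $R$.

Let $B^g$ be a Brownian bridge from $0$ to $Z_g$ on $[0,T_g]$, driven by independent noise. Define
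$$F_g(t)=-J(X^{[g]}|W)+\mathrm{KL}\big(B^g_t\,|\,X^{[g]},W\,\|\,N(t\hat\theta,tI)\big),$$
$$\mathcal I_g=(m-g)(1-\beta)\kappa h+[0,\beta^2],\qquad\Phi_g=\langle F_g\rangle_{\mathcal I_g}.$$
All points of $\mathcal I_g$ and $\mathcal I_g+\kappa h$ are at most $T_g-\beta/2$. By (1) and (6)–(8),
$$\mathrm{KL}\big(Z_g|X_{\le g},W\,\|\,N(T_g\hat\theta,T_gI)\big)\le T_gv/2+v/2+A_K-J_g\le2D.\tag{9}$$

Steps 4–6 show that $\Phi_g$ is almost at least $\Phi_{g-1}$. Fix $g\ge1$, write $B=B^g$, and put
$$k(t)=\mathrm{KL}\big(B_t\,|\,X^{[g-1]},W\,\|\,N(t\hat\theta,tI)\big),\qquad b_t=\mathbb E\Big[\frac{Z_g-B_t}{T_g-t}-\hat\theta\,\Big|\,B_t,X^{[g-1]},W\Big].$$
By (F), $k$ is convex and $k'(t)=\frac12\mathbb E|b_t|^2$. By (9), $k(T_g)\le2D$, so $k'\le4D/\beta$ on $[0,T_g-\beta/2]$. By (1),
$$F_g(t)=-J(X^{[g-1]}|W)+k(t)-p\,J(X_g\,|\,X^{[g-1]},W,B_t).\tag{10}$$

**Step 4: Only the sum of the Gaussian outcomes matters.** Let $O'=(X_{<g},Z_{g-1})$, and let $\Gamma$ be the contrast in (2) for the pair $(Z_g,Y)$. By (2), (6) and (8),
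$$\mathrm{KL}(\Gamma|O'\,\|\,N(0,I))=J_{g-1}-J(X_{<g},Z_g,Y)\le C\delta D.$$
The same three relations give $\Psi_{4\delta}(\theta|O')\le\Psi_{\kappa+4\delta}-J_{g-1}+o(D)\le C\delta D$.

Lemma 3 with $r=\delta$ and $y=0$ now gives $I(\Gamma;W|O')\le I(\theta;W|O')\le C\sqrt{K\delta}\,D$. Consequently,
$$\mathrm{KL}(\Gamma|O',W\,\|\,N(0,I))\le\omega:=C\sqrt{K\delta}\,D.$$

For $0<t\le T_g-\beta/2$, put
$$\Lambda_t=B_t-\frac t{T_{g-1}}Z_{g-1},\qquad\Gamma_t=Y-\kappa h\,\frac{Z_g-B_t}{T_g-t}.$$
This pair is a linear function of $\Gamma$ and the independent bridge noise. If $\Gamma$ were standard Gaussian, then $\Lambda_t$ and $\Gamma_t$ would be independent centered Gaussians. Their variances per coordinate would be $t(1-t/T_{g-1})\le\kappa$ and at most $2\kappa h$, respectively.

Given $(O',W)$, the mean divergence of the actual pair from this Gaussian law is at most $\omega$. The chain rule and (T) then have two consequences.

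(i) $\mathbb E\big|\mathbb E[\Gamma_t|B_t,X_{<g},W]\big|^2\le4\kappa h\omega$.

(ii) $\Lambda_t$ can be coupled with its Gaussian counterpart, independent of $(O',W)$, at mean squared distance at most $2\kappa\omega$. Equivalently, there is $\Delta$ with $\mathbb E|\Delta|^2\le2\kappa\omega$ such that $B_t+\Delta$ has the conditional law of $B_t^{g-1}$ given $(O',W)$.

**Step 5: The smooth block pays for the Gaussian one.** In this step, $t$ is independent and uniform on $\mathcal I_g$, and all expectations include it. Write $b=b_t$ and $\|b\|^2=\mathbb E|b|^2=2\langle k'\rangle_{\mathcal I_g}$.

In Step 2 we use $a=\mathbb E[b\,|\,\theta,X_{<g},Z_g]$, which is defined before $Y$ is chosen. Given $(\theta,X_{<g},Z_g)$, the vector $b$ is independent of $(X_g,Y)$. So Lemma 4 gives
$$\mathbb E\langle\xi,b\rangle=(1+\lambda)\,\mathbb E\langle Y-\kappa h\theta,b\rangle+o(D).$$

Apply (3) with $U=\hat\theta+\kappa b/(1+\lambda)$. Since $\mathbb E\langle\xi,\hat\theta-\theta\rangle=0$,
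$$-\big\langle J(X_g|X^{[g-1]},W,B_t)\big\rangle_{\mathcal I_g}\ge\kappa\,\mathbb E\langle Y-\kappa h\theta,b\rangle-\tfrac h2(\sqrt v+\kappa\|b\|)^2-o(D).\tag{11}$$
Now decompose
$$Y-\kappa h\theta=\kappa h\Big(\frac{Z_g-B_t}{T_g-t}-\hat\theta\Big)+\kappa h(\hat\theta-\theta)+\Gamma_t.$$
The definition of $b$ and (i) yield
$$\mathbb E\langle Y-\kappa h\theta,b\rangle\ge\kappa h\|b\|^2-(\kappa h\sqrt v+2\sqrt{\kappa h\omega})\|b\|.$$
So the right side of (11) is at least
$$\tfrac12\kappa^2h\|b\|^2-C(h\sqrt v+\sqrt{h\omega})\|b\|-\tfrac12hv-o(D).$$
Multiply this by $p$. Since $p\kappa^2>\kappa$, the surplus in the quadratic term absorbs the linear term, up to an error $C(hv+\omega)$. With (10), we get
$$\Phi_g\ge-J(X^{[g-1]}|W)+\langle k+\kappa hk'\rangle_{\mathcal I_g}-C(hv+\omega).\tag{12}$$

**Step 6: Moving the window.** By (W),
$$\langle k+\kappa hk'\rangle_{\mathcal I_g}\ge\langle k\rangle_{\mathcal I_g+\kappa h}-Ch^2\beta^{-3}D.$$

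Let $t\in\mathcal I_g+\kappa h$ and $u=\beta\kappa h$. Let $N$ be an independent centered Gaussian with variance $ut/(t-u)\ge u$ per coordinate. By (ii), given $(X^{[g-1]},W)$, the vector $B^{g-1}_{t-u}-(t-u)\hat\theta$ has the law of
$$\frac{t-u}t\big[(B_t-t\hat\theta)+(\Delta+N)\big].$$
Compare the two summands jointly with $N(0,tI)\otimes\mathrm{law}(N)$. The chain rule, convexity of divergence and data processing give
$$\mathrm{KL}\big(B^{g-1}_{t-u}\,|\,X^{[g-1]},W\,\|\,N((t-u)\hat\theta,(t-u)I)\big)\le k(t)+\frac{\mathbb E|\Delta|^2}{2u}\le k(t)+\frac\omega{\beta h}.$$
Since $\mathcal I_g+\kappa h-u=\mathcal I_{g-1}$, inequality (12) becomes
$$\Phi_g\ge\Phi_{g-1}-C\big(hv+h^2\beta^{-3}D+\omega/(\beta h)\big).$$
Summing over the at most $\beta^{-5}$ values of $g$,
$$\Phi_0\le\Phi_m+C\big(K^{-1}+\beta^2+\beta^{-11}\sqrt{K\delta}\big)D.\tag{13}$$

**Step 7: The two ends.** Conditioning lowers the gain, so the chain rule gives $J(X^{[m]}|W)\ge pJ(X_{\le m}|W)$. The gain of all the blocks given $W$ is at least $J-A_K=-D$, and the blocks after $X_m$ contribute at most $v/2$. Hence $-J(X^{[m]}|W)\le p(D+v/2)$.

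By (9) and convexity, the divergence term in $F_m$ is at most $2D\beta^2/T_m\le2\beta D$ on $\mathcal I_m$. Therefore
$$\Phi_m\le(p+C/K+2\beta)D.\tag{14}$$

At the other end, let $t\in\mathcal I_0$, so that $\kappa-t\le r:=2\beta\kappa$. Put $y=J(Z_0-B^0_t|B^0_t)$, which is at most $\Psi_r(\theta|B_t^0)$. The bridge noise is independent, so (2) gives $J_0=J(B_t^0)+y$. By (7) and (1),
$$F_0(t)\ge-J(B^0_t|W)=(A_K-J_0)-\big(I(\theta;W|B_t^0)-y\big).$$
Since $J_0\le\Psi_\kappa$, the first bracket is at least $(1-C\delta)D$ by (6). For the second bracket, (2), (6) and (8) give
$$\Psi_{4r}(\theta|B_t^0)-y\le\Psi_{\kappa+4r}-J_0\le C\beta D.$$
Lemma 3 then bounds it by $C\sqrt{K\beta}\,D$. Thus
$$\Phi_0\ge(1-C\sqrt{K\beta})D.\tag{15}$$

Combining (13)–(15) and dividing by $D$,
$$1-p\le C\big(K^{-1}+\sqrt{K\beta}+\beta^{-11}\sqrt{K\delta}\big).$$
Choose $K$ large, then $\beta$ small, then $\delta$ small. This contradicts $p<1$. ∎

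### 3.3 Regret Bound

**Theorem 7 (Sharp minimax regret).** *For every $\varepsilon>0$ there is $n_0(\varepsilon)$ with the following property. For all $n\ge n_0(\varepsilon)$, all $d$ and $L$, every $L$-upper smooth memoryless model and every penalty $\gamma$,*
$$S_n((1+\varepsilon)\gamma)\le(1+\varepsilon)\,G_{Ln}(\gamma).$$
*That is, some predictor has regret at most $(1+\varepsilon)(\gamma(\theta)+G_{Ln}(\gamma))$ against every $\theta$ on every sequence.*

*Proof.* The densities are continuous in $\theta$, and the graph of $\gamma$ is separable. By monotone convergence, we may therefore assume that $\gamma$ is finite only on a finite set.

Next, quantize each round by a finite partition. Integrals of log-convex functions are log-convex, so upper smoothness is preserved. Finitely many densities can be approximated in $L^1$ by their averages over such partitions. Hence the Shtarkov sums converge, and we may assume that the alphabets are finite.

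Draw $X$ from the normalized maximum likelihood distribution for $(1+\varepsilon)\gamma$. Let $\theta$ maximize the penalized likelihood of $X$. Then
$$S_n((1+\varepsilon)\gamma)=J(X)-(1+\varepsilon)\mathbb E\gamma(\theta).$$
Undoing the rescaling, Proposition 6 gives $J(X)\le(1+\varepsilon)\Psi_{Ln}$ for $n\ge n_0(\varepsilon)$. Lemma 1 completes the proof. ∎

**Corollary 8 (Arbitrary sets).** *For $n\ge n_0(\varepsilon)$ and every nonempty $\mathcal H\subset\mathbb R^d$,*
$$G_{Ln}(\mathcal H)\le\sup S_n(\mathcal H)\le(1+\varepsilon)\,G_{Ln}(\mathcal H),$$
*where the supremum is over all $L$-upper smooth memoryless models.*

*Proof.* The Gaussian model gives the lower bound. For the upper bound, the penalty of a set is unchanged by the factor $1+\varepsilon$. ∎

Large $n$ is necessary. Take $n=d=L=1$, $p_\theta(\pm1)=(1\pm\tanh\theta)/2$ and $\mathcal H=[-\alpha,\alpha]$. Then $S_1(\mathcal H)=\ln(1+\tanh\alpha)$ and $G_1(\mathcal H)=\ln(1+\alpha\sqrt{2/\pi})$. Their ratio tends to $\sqrt{\pi/2}$ as $\alpha\to0$.

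## 4 Implications and Discussions

### 4.1 Gap between Minimax and Bayesian Regret

Miyaguchi and Yamanishi showed that Bayesian predictors are strictly suboptimal for nondifferentiable convex penalties. The next result bounds the size of the gap for all penalties.

**Proposition 9 (Price of Bayesian prediction).** *Let $t=Ln$, with $n\ge1$ arbitrary.*

*(a) Suppose that $G_t(\gamma)<\infty$. There is a prior on $\mathbb R^d$, depending only on $\gamma$ and $t$, whose Bayesian predictor has regret at most $3(\gamma(\theta)+G_t(\gamma))$ against every $\theta$ in every $L$-upper smooth model.*

*(b) The factor $3$ cannot be replaced by any number below $\sqrt{\pi/2}$, even in the Gaussian model.*

*Proof.* (a) Put $R(\theta)=3(\gamma(\theta)+G_t(\gamma))$. Upper smoothness bounds the loss by a quadratic tangent at $\theta$, as in the envelope argument. It therefore suffices to find a sub-probability measure $\pi$ with
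$$\int e^{-t|y-u|^2/2}\,\pi(du)\ge e^{-t|y-\theta|^2/2-R(\theta)}\qquad\text{for all }y,\theta.$$
These constraints are closed under vague convergence. By compactness, it is enough to treat finitely many $\theta$ with an arbitrarily small slack.

Take any prior $\pi$ and any laws $P_\theta$ with mean $\theta$. By Jensen's inequality, the constraint holds with $R$ replaced by
$$r(\theta)=\mathrm{KL}(P_\theta\|\pi)+\frac t2\int|u-\theta|^2P_\theta(du).$$
The vectors that dominate some such $r$ form a convex set. For any $\mu$ of full support, use the conditional and marginal laws of $\hat\theta$ from Lemma 2. They give
$$\mathbb E_\mu r\le A_t+tA_t'\le3(A_t-tA_t')\le3\Psi_t\le\mathbb E_\mu R.$$
Since $r\ge0$, any strictly separating weights could be perturbed to have full support. Hence $R$ lies in the closure of that convex set.

(b) Let $\mathcal H=[-\alpha/\sqrt t,\alpha/\sqrt t]^d$, so that $G_t(\mathcal H)=d\ln(1+\alpha\sqrt{2/\pi})$. Let $z$ be the standardized sample mean. The likelihood ratio against $\theta=0$ is $e^{\sqrt t\langle\theta,z\rangle-t|\theta|^2/2}$.

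For every $\theta\in\mathbb R^d$, the average of this ratio over $z\in\{\pm1\}^d$ is at most one. So every mixture has ratio at most one at some such $z$. Its regret there is at least $d(\alpha-\alpha^2/2)$. Let $\alpha\to0$. ∎

### 4.2 Comparison to Rissanen's Formula

Mourtada (2023) characterized $G_t(\mathcal H)$ up to universal constants for all sets. For convex bodies he evaluated it exactly, as $\ln\sum_jV_j(\mathcal H)(t/2\pi)^{j/2}$, where $V_j$ are the intrinsic volumes. Corollary 8 therefore gives, uniformly over dimensions and convex bodies,
$$\sup S_n(\mathcal H)=(1+o(1))\,\ln\sum_{j=0}^dV_j(\mathcal H)\Big(\frac{Ln}{2\pi}\Big)^{j/2}.$$
The term $j=d$ alone is Rissanen's formula with Fisher information $LI$. In high dimensions, the lower-order terms can dominate.

The formula covers $\ell_1$-balls, group-norm balls and nuclear-norm balls in all regimes of dimension and radius. Corollary 8 also covers nonconvex sets, such as bounded sets of sparse vectors or low-rank matrices.

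### 4.3 Comparison to Subgaussian Comparison Theorems

Talagrand (1987) compared subgaussian and Gaussian suprema up to a universal constant. Building on Liu (2025), van Handel (2025) extended the comparison to the convex order. Khribch and Chérief-Abdellatif (2026) obtained the constant $2\sqrt2$, improved to $\pi/\sqrt2$ in arXiv:2612.49174. The best constant in dimension one is $\sqrt{\pi/2}$ (Zhang, 2026). These results lose a constant factor. Theorem 7 has leading constant one and applies to log-likelihoods that need not be linear, concave or differentiable in $\theta$.

Several of our tools come from earlier work.

- Fixing the law of the maximizer goes back to Fernique and is central in Liu (2025).
- Lemma 2(b) adapts the transport argument of Khribch and Chérief-Abdellatif, which follows the area identities of Pathak and Zhivotovskiy (2026) and Zadik (2026).
- Lemma 2(a) applies the randomized debiasing of Rhee and Glynn (2015) to the posterior-mean increments used by Khribch and Chérief-Abdellatif.
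- Lemma 4 plays the role of Strassen's martingale coupling. The hybrids follow Lindeberg's method, and Step 7 uses Shearer's inequality.
- The Jensen bound in Proposition 9 is the variational bound of Kakade and Ng (2004).

The new step is the self-improvement argument of Section 3.2.

## 5 Conclusion

Once the number of rounds is large, no smooth memoryless model is harder to first order than the Gaussian location model, whatever the dimension and the penalty. The worst-case minimax regret is thus given by a single Gaussian integral. Bayesian predictors attain its order, but in general not its leading constant.

**Limitations and future work.** The proof gives no useful estimate of $n_0(\varepsilon)$. It also uses the product structure, so it does not cover models that depend on past outcomes. The predictor in Theorem 7 is normalized maximum likelihood, and finding an efficient predictor with the same guarantee remains open.

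## References

- Föllmer, H. (1985). An entropy approach to the time reversal of diffusion processes. *Stochastic Differential Systems*, Springer.
- Grünwald, P. (2007). *The Minimum Description Length Principle*. MIT Press.
- Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory* 51.
- Kakade, S. and Ng, A. (2004). Online bounds for Bayesian algorithms. *NIPS*.
- Khribch, E. M. and Chérief-Abdellatif, B.-E. (2026). Information, estimation and the sub-Gaussian comparison theorem. arXiv:2612.31552.
- Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 49.
- Liu, J. (2025). Simple and sharp generalization bounds via lifting. arXiv:2508.18682.
- Miyaguchi, K. and Yamanishi, K. (2019). Adaptive minimax regret against smooth logarithmic losses over high-dimensional $\ell_1$-balls via envelope complexity. *AISTATS*; arXiv:1810.03825.
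- Mourtada, J. (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.
- Pathak, R. and Zhivotovskiy, N. (2026). Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes. arXiv:2603.02714.
- Rhee, C.-H. and Glynn, P. (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63.
- Rissanen, J. (1996). Fisher information and stochastic complexity. *IEEE Trans. Inf. Theory* 42.
- Shtarkov, Y. (1987). Universal sequential coding of single messages. *Probl. Inf. Transm.* 23.
- Talagrand, M. (1987). Regularity of Gaussian processes. *Acta Math.* 159.
- Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6.
- van Handel, R. (2025). On the subgaussian comparison theorem. arXiv:2512.18588.
- Villani, C. (2009). *Optimal Transport: Old and New*. Springer.
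- Zadik, I. (2026). A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321.
- Zhang, Y. (2026). Sharp one-dimensional sub-Gaussian comparison in convex order. arXiv:2604.26819.
- *Integrated minimum mean-square error and entropic optimal transport*. arXiv:2612.49174.
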